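# DOES AN OPTIMAL SUPPORTED DATASET STILL COVER THE OPTIMAL POLICY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An offline dataset can be reweighted to look as if a near-optimal policy had collected it, and then passed to a second offline RL algorithm. That algorithm can reach the optimal policy only if the new dataset still covers it. We ask how much coverage survives, and we answer in terms of $L^p$ concentrability. With $\chi^2$ regularization, reweighting can delete the unique optimal policy from a four-state MDP. For every $f$-divergence we give an exact formula for the worst-case loss of coverage. We then optimize over all reweightings. An $\epsilon$-optimal dataset can turn $L^q$ coverage into $L^p$ coverage without loss if $p\le 2-1/q$. Above this threshold the loss is a power of $1/\epsilon$, or is infinite if $p>q$, and we determine the exponent and the leading constant. At the threshold, the log barrier is the only $f$-divergence that loses nothing. Its weights can be learned by one minimization, and the second stage then removes the regularization bias of the first.

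## 1 INTRODUCTION

Behavior-regularized offline RL inherits the weaknesses of the policy that collected the data. One remedy is to improve the data first. The OSD-DICE framework [OSD] solves an $f$-divergence-regularized linear program, reweights the data by the resulting density ratio, and runs a conservative algorithm on this *optimal supported dataset*. Its guarantees compare the final policy with the solution of the first stage. They leave open whether the second stage can improve on that solution.

Improvement requires coverage. It is standard to assume that the original data cover an optimal policy, but the second stage is trained on different data. One might expect that moving the data toward higher reward can only help. In contextual bandits this is true, because the weights at each state increase with the reward and average to one. In an MDP the flow constraints couple the states, and we show that the expectation fails.

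We therefore ask: *how much coverage of the optimal policy must be given up to make a dataset near-optimal, and which regularizer gives up the least?*

Our first main result (Theorem 2) treats each regularizer separately. It shows that the worst-case inflation of concentrability, over all MDPs, equals the value of an extremal problem in two scalar random variables. The inflation is unbounded for $\chi^2$, for KL, and for the soft $\chi^2$ divergence used in the experiments of [OSD]. It is also unbounded for regularizers that penalize small weights too strongly.

Our second main result (Theorem 5) allows any reweighting. The unavoidable inflation from $L^q$ to $L^p$ concentrability is one for $p\le 2-1/q$. For $2-1/q<p\le q$ it is
$$(1+O(\epsilon))\,\kappa^\kappa(1-\kappa)^{1-\kappa}\,\epsilon^{-\kappa},\qquad \kappa=1+\tfrac1{q-1}-\tfrac1{p-1}.$$
In particular, keeping the usual $L^\infty$ coverage costs exactly $1/\epsilon$, while converting it to $L^2$ coverage costs nothing.

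Since $L^2$ coverage suffices for pessimistic algorithms, this leads to a repair of the framework. We call it *Coverage-Preserving DICE* (CP-DICE), and we prove guarantees for both of its stages.

## 2 RELATED WORK

Lee et al. (2021) and Zhan et al. (2022) developed the regularized linear program for offline RL. Its use for preparing data is due to [OSD] and Hong et al. (2023). Wang et al. (2026) adapt the divergence to the dataset, and Park et al. (2024) compare data quality with coverage empirically. Existing theory asks whether the data cover the regularized optimum, as in Zhan et al. (2022) and Liu (2026). We ask whether the regularized optimum covers the true optimum. Huang et al. (2026) find a collapse of coverage along the iterates of REINFORCE in bandits. The loss studied here occurs at the exact solution of a convex program.

The log barrier is an established tool for exploration. It underlies inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020), and Levy et al. (2023) apply it to occupancy measures. Its first-order condition is also the basic inequality for reverse information projections (Li, 1999). Zhao et al. (2026) study its statistical rates in offline bandits.

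The closest result we know is due to Amortila et al. (2024). They show that if some distribution covers a policy class in $L^\infty$, then a mixture of policies covers it in what we call the $L^2$ sense. This is the reward-free case $(p,q)=(2,\infty)$ of our Proposition 4, whose short proof uses the known first-order condition. To our knowledge, the exact formula for every $f$, the uniqueness of the log barrier, and the sharp trade-off over all reweightings are new.

## 3 BACKGROUND

**Markov decision process.** We consider finite MDPs with kernel $P$, initial distribution $\rho$, discount $\gamma<1$, and rewards in $[0,1]$ with mean $r$. Action sets may depend on the state. A policy $\pi$ has normalized discounted occupancy $d^\pi$ and return $J(\pi)=J(d^\pi)=\mathbb E_{d^\pi}[r]$. For $\nu:\mathcal S\to\mathbb R$, put $e_\nu(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)\nu(s')-\nu(s)$. The flow equations give, for every occupancy $d$,
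$$J(d)=(1-\gamma)\mathbb E_\rho[\nu]+\mathbb E_d[e_\nu].\tag{1}$$

**Offline reinforcement learning.** An *instance* is an MDP together with a behavior policy, whose occupancy $\mu$ is the data distribution. Let $\mathcal K$ be the polytope of occupancies supported within $\operatorname{supp}\mu$. All ratios are taken on this support. Put $J^*=\max_{\mathcal K}J$, and let $d^*$ denote any maximizer. We call $d\in\mathcal K$ *$\epsilon$-optimal* if $J(d)\ge J^*-\epsilon$. In all our lower bounds $\mu$ has full support, so $d^*$ is optimal in the usual sense.

**Concentrability.** For $1<p<\infty$ and distributions $d,m$, define
$$C_p(d\|m)=\big(\mathbb E_d[(d/m)^{p-1}]\big)^{1/(p-1)},\qquad C_\infty(d\|m)=\max d/m .$$
This is the exponential of the Rényi divergence, and it is nondecreasing in $p$. The coefficient $C_2$ governs the change of measure $\mathbb E_d|g|\le\sqrt{C_2(d\|m)}\,\|g\|_{2,m}$ used in offline RL (Zhu et al., 2023).

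Write $p'=p/(p-1)$, with $\infty'=1$. For $p\le q$, define $\theta\in(0,\infty]$ by $1/\theta=p'-q'$. Since $\frac1{p-1}=\frac1{q-1}+\frac1\theta$, Hölder's inequality gives
$$C_p(d\|w\mu)\le C_q(d\|\mu)\,\|1/w\|_{L^\theta(d)}.\tag{2}$$
The case $\theta=1$ is $p=2-1/q$.

## 4 METHOD

Section 4.1 determines the coverage lost by each regularizer and by the best possible reweighting. Section 4.2 learns coverage-preserving weights from samples. Section 4.3 gives the consequences for the second stage. All proofs are in Appendix A.

### 4.1 COVERAGE OF THE OPTIMAL SUPPORTED DATASET

Let $f:(0,\infty)\to\mathbb R$ be strictly convex and continuously differentiable, and define $f(0)$ as a limit. For $\alpha>0$, the distribution of the optimal supported dataset is the unique solution of
$$d_{f,\alpha}=\arg\max_{d\in\mathcal K}\ J(d)-\alpha\,\mathbb E_\mu[f(d/\mu)].\tag{3}$$
This is the distribution that OSD-DICE is designed to estimate. The soft $\chi^2$ divergence has $f'(t)=\log t$ for $t<1$ and $f'(t)=t-1$ for $t\ge1$.

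**Proposition 1** (Loss of the optimal policy). *Let $H=1/(1-\gamma)>3$. There is a deterministic four-state MDP with uniform behavior policy in which $C_\infty(d\|\mu)\le2$ for every occupancy $d$, and in which the following hold.*

*(i) For $f(t)=\frac12(t-1)^2$ and any $\alpha\le\frac12$, some reward makes $d_{f,\alpha}$ support only one policy, whose suboptimality is $\alpha(3\gamma-2)/4$.*

*(ii) For KL or soft $\chi^2$ and any $\alpha\le1/H$, some reward makes $d^*$ unique and gives $C_2(d^*\|d_{f,\alpha})\ge e^{(H-3)/2}/(2H)$.*

To compare regularizers, define the worst-case inflation
$$K_f(p,q)=\sup_{\text{instances},\ \alpha>0,\ d^*}\ \frac{C_p(d^*\|d_{f,\alpha})}{C_q(d^*\|\mu)} .$$

**Theorem 2** (Exact loss of every divergence). *Let $1<p<q\le\infty$ and $1/\theta=p'-q'$. Then*
$$K_f(p,q)=\sup\Big\{\big(\mathbb E[U^{-\theta}]\big)^{1/\theta}\ :\ \mathbb E f'(U)\ge\mathbb E f'(W),\ \ \mathbb E[1/W]=1\Big\},\tag{4}$$
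*where $U$ and $W$ range over positive random variables with finite support. The value is unchanged if only instances with a unique optimal policy are allowed.*

**Corollary 3** (Classification). *In the setting of Theorem 2, the following hold.*

*(i) $K_f(p,q)<\infty$ if and only if*
$$\sup_t f'(t)<\infty,\qquad \liminf_{t\to0}t^\theta|f'(t)|>0,\qquad \limsup_{t\to0}t|f'(t)|<\infty.\tag{5}$$
*In particular, no $f$ has finite loss when $p>2-1/q$.*

*(ii) If $p=2-1/q$, then $K_f(p,q)\ge1$. Equality holds if and only if $f$ is a positive multiple of $-\log t$ plus an affine function.*

**Remark 1.** The last condition in (5) says that a barrier can be too steep. Such a barrier makes rarely visited states so attractive that it draws flow away from optimal actions elsewhere.

From now on, $d_\alpha$ denotes the solution of (3) for the log barrier $f=-\log$. Its penalty is $\mathrm{KL}(\mu\|d)$.

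**Proposition 4** (The log barrier). *The occupancy $d_\alpha$ is $\alpha$-optimal. For every $d\in\mathcal K$ and $q\in(1,\infty]$,*
$$C_{2-1/q}(d\|d_\alpha)\le\Big(1-\frac{J(d)-J(d_\alpha)}{\alpha}\Big)\,C_q(d\|\mu).\tag{6}$$

A reweighting that does not come from a divergence might conceivably pass the threshold. To settle this, define
$$K^*(p,q,\epsilon)=\sup_{\text{instances}}\ \ \inf_{\epsilon\text{-optimal }d}\ \ \sup_{d^*}\ \frac{C_p(d^*\|d)}{C_q(d^*\|\mu)} .$$
Here $d$ may be chosen with full knowledge of the instance.

**Theorem 5** (Price of a near-optimal dataset). *Let $p,q\in(1,\infty]$, $\epsilon\in(0,1)$ and $\kappa=1+q'-p'$.*

*(i) If $p\le2-1/q$, then $K^*(p,q,\epsilon)=1$.*

*(ii) If $2-1/q<p\le q$ and $\epsilon<\kappa$, put $c_\kappa=\kappa^\kappa(1-\kappa)^{1-\kappa}$, with $c_1=1$. Then*
$$c_\kappa\,\epsilon^{-\kappa}\ \le\ K^*(p,q,\epsilon)\ \le\ c_\kappa\,\epsilon^{-\kappa}(1-\epsilon)^{\kappa-1}.$$

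*(iii) If $p>q$, then $K^*(p,q,\epsilon)=\infty$.*

*The upper bounds use only $d_\alpha$ and its mixtures with $\mu$.*

The definition of $K^*$ requires covering all optimal policies, since an oracle could cover a single one by choosing $d=d^*$. For methods that learn from data, the same exponent applies when the optimal policy is unique.

**Proposition 6** (Unique optimal policy). *Let $0<\kappa\le1$, $\epsilon<\frac12$ and $N\ge1$. Consider any randomized algorithm that knows $P,\rho,\gamma,\mu$, observes $N$ transitions with rewards, and outputs a distribution $\widehat d$. There is an instance with a unique optimal policy on which, with probability at least $2/3$, either $\widehat d$ is more than $\epsilon$ in $\ell_1$ from every $\epsilon$-optimal occupancy, or*
$$C_p(d^*\|\widehat d)\ge\tfrac1{15}\,\epsilon^{-\kappa}\,C_q(d^*\|\mu).$$

**Remark 2.** The experiments of [OSD] clip the weights to $[0.1,10]$. Clipping protects coverage, but it retains a fixed fraction of the original behavior. The identity $K^*(\infty,\infty,\epsilon)=1/\epsilon$ shows that every method that protects $L^\infty$ coverage faces this compromise.

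### 4.2 CP-DICE METHOD

We cap the weights at $B\ge1$. Let $d_B=w_B\mu$ solve (3) with $f=-\log$ under the additional constraint $d\le B\mu$. Define
$$h(e)=\max_{0<w\le B}\{we+\alpha\log w\},\qquad \omega(e)=\frac{\alpha}{\max\{-e,\ \alpha/B\}}.$$
The maximum is attained at $\omega(e)$, and $h$ is convex and $B$-Lipschitz. The dual problem is to minimize the convex function
$$L(\nu)=(1-\gamma)\mathbb E_\rho[\nu]+\mathbb E_\mu[h(e_\nu)].$$

Following [OSD], we take $r$ as known and estimate $P$ by maximum likelihood. We omit the squared advantage penalty of that paper, because the advantage need not vanish at a regularized optimum.

---
**Algorithm 1** CP-DICE

**Inputs:** $\alpha$, $B$, classes $\mathcal V,\mathcal P$, and three independent i.i.d. samples of size $N$: transitions $\mathcal D,\mathcal D_m$ from $\mu$ and states $\mathcal D_0$ from $\rho$.

1. Fit $\widehat P\in\mathcal P$ by maximum likelihood on $\mathcal D_m$. Let $\widehat e_\nu$ be $e_\nu$ with $\widehat P$ in place of $P$.
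2. Let $\widehat\nu$ minimize $\widehat L(\nu)=(1-\gamma)\mathbb E_{\mathcal D_0}[\nu]+\mathbb E_{\mathcal D}[h(\widehat e_\nu)]$ over $\mathcal V$.

**Return:** $\widehat w=\omega(\widehat e_{\widehat\nu})$.

---

#### 4.2.1 THEORETICAL RESULTS FOR CP-DICE

**Assumption 1** (Realizability). *The classes are finite, $P\in\mathcal P$, and $\mathcal V$ contains a minimizer of $L$ over $\mathbb R^{\mathcal S}$.*

**Assumption 2** (Boundedness). *Every $\nu\in\mathcal V$ has $\|\nu\|_\infty\le B_\nu$, where $B_\nu\ge1$.*

**Assumption 3** (Single-policy concentrability). *Some $d^*$ has $C:=C_\infty(d^*\|\mu)\le B$.*

**Theorem 7** (Coverage from samples). *Under Assumptions 1–3, put*
$$\mathcal E=\frac{c_0BB_\nu}{\alpha}\sqrt{\frac{\log(12|\mathcal V||\mathcal P|/\delta)}{N}},$$
*where $c_0$ is a suitable universal constant, and suppose that $B\mathcal E\le1/32$. The occupancy $d_B$ is $\alpha$-optimal. With probability at least $1-\delta$, the normalizer $Z=\mathbb E_\mu[\widehat w]$ lies in $[\frac34,\frac43]$, and $\widehat d=\widehat w\mu/Z$ satisfies*
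$$C_2(d^*\|\widehat d)\le2C,\qquad\|\widehat d-d_B\|_1\le4\sqrt{B\mathcal E}.$$

**Remark 3.** The first conclusion needs its own argument, because an arbitrarily small $\ell_1$ error can make $C_2$ infinite. It holds once $N\gtrsim B^4B_\nu^2\alpha^{-2}\log(12|\mathcal V||\mathcal P|/\delta)$.

### 4.3 OFFLINE RL ON THE COVERAGE-PRESERVING DATASET

Let $\Pi$ be a finite policy class that contains a policy $\pi^*$ with occupancy $d^*$, and let $C=C_\infty(d^*\|\mu)$. Let $\mathcal F$ be a finite class of functions with values in $[0,1/(1-\gamma)]$ that contains $Q^\pi$ for each $\pi\in\Pi$. We write $\mathcal T^\pi$ for the Bellman operator of $\pi$.

#### 4.3.1 BEHAVIOR REGULARIZATION

The osd-MiniMax method of [OSD] applies the game of Cheng et al. (2022) to the reweighted distribution $m$. With $\mathcal L(\pi,g)=\mathbb E_m[g(s,\pi)-g(s,a)]$, it computes
$$\widehat\pi\in\arg\max_{\pi\in\Pi}\mathcal L(\pi,g^\pi),\qquad g^\pi\in\arg\min_{g\in\mathcal F}\ \mathcal L(\pi,g)+\beta\|g-\mathcal T^\pi g\|_{2,m}^2.\tag{7}$$

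**Theorem 8** (The two stages reinforce each other). *Let $m=d_\alpha$ and $\beta>0$, and suppose that $\Pi$ also contains a policy with occupancy $d_\alpha$. Then*
$$J^*-J(\widehat\pi)\le\frac{C-1}{\beta+C/\alpha}.$$

**Remark 4.** This is below the bound $\alpha$ for the first stage alone. It is also at most $(C-1)/\beta$, the bound that the same argument gives for the second stage alone. It tends to zero as $\beta\to\infty$ with $\alpha$ fixed.

#### 4.3.2 PESSIMISM WITH LEARNED WEIGHTS

Keep each fresh transition with probability $\widehat w(s,a)/B$. The retained transitions are i.i.d. from $\widehat d$, and the retention rate is $Z/B$.

**Corollary 9.** *Suppose that the conditions of Theorem 7 hold and that $\mathcal T^\pi\mathcal F\subseteq\mathcal F$ for all $\pi\in\Pi$. Run Bellman-consistent pessimism (Xie et al., 2021) on $n$ retained transitions. With probability at least $1-2\delta$,*
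$$J^*-J(\widehat\pi)=O\bigg(\frac1{1-\gamma}\sqrt{\frac{C\log(2|\mathcal F||\Pi|/\delta)}{n}}\bigg).$$

This is the usual guarantee for $n$ unweighted transitions. It contains no bias term in $\alpha$.

## 5 EVALUATION ON EXAMPLES

The comparisons in this section are analytical. We ran no experiments.

### 5.1 A FOUR-STATE MDP

The instance of Proposition 1 starts at $s_1$ with probability $3/4$ and at $s_2$ with probability $1/4$. From either state, action 1 leads to $s_+$ and action 2 leads to $s_-$. These two states are absorbing and have one action each. Table 1 specifies part (i).

Table 1: Rewards and $\chi^2$ weights.

| | $(s_1,1)$ | $(s_1,2)$ | $(s_2,1)$ | $(s_2,2)$ | $s_+$ | $s_-$ |
|---|---|---|---|---|---|---|
| $r/\alpha$ | 2 | 0 | 0 | 2 | 3/2 | 1/2 |
| $d^*/\mu$ | 2 | 0 | **2** | 0 | 2 | 0 |
| $d_{f,\alpha}/\mu$ | 2 | 0 | **0** | 2 | 3/2 | 1/2 |

The flow from $s_1$ already overweights $s_+$, so the regularizer closes the optimal route from $s_2$. With unrestricted policies and critics, (7) then has suboptimality $\alpha(3\gamma-2)/4$ for every $\beta$ (Appendix A.1). With the log barrier, Theorem 8 gives at most $1/(\beta+2/\alpha)$.

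### 5.2 COMPARISON OF DIVERGENCES

Table 2 applies Corollary 3 with $q=\infty$, where $\theta=p-1$.

Table 2: Orders $p>1$ for which $K_f(p,\infty)$ is finite.

| Divergence | $f'(t)$, up to affine changes | Orders preserved |
|---|---|---|
| $\chi^2$ | $t$ | none |
| KL, soft $\chi^2$ | $\log t$ near $0$ | none |
| Jensen–Shannon | $\log\frac{t}{1+t}$ | none |
| Squared Hellinger | $-t^{-1/2}$ | $p\le3/2$ |
| **Log barrier** | $-t^{-1}$ | $p\le2$ |
| Neyman $\chi^2$ | $-t^{-2}$ | none |

## 6 CONCLUSION AND FUTURE WORK

Improving a dataset can remove the evidence needed to improve on it further. We determined the worst-case loss for every $f$-divergence and, up to a factor $1+O(\epsilon)$, for the best reweighting of any kind. The threshold is $p=2-1/q$, and only the log barrier is a lossless divergence there. Our constants are suprema over all discount factors, so their values at a fixed $\gamma$ remain open. The performance of CP-DICE on benchmarks is also untested.

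## REFERENCES

[OSD] *Enhancing Offline Reinforcement Learning with an Optimal Supported Dataset.* Manuscript.

N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

A. Agarwal, S. Kakade, A. Krishnamurthy, and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.

P. Amortila, D. Foster, and A. Krishnamurthy. Scalable online exploration via coverability. ICML, 2024.

S. Boyd and L. Vandenberghe. *Convex Optimization.* Cambridge University Press, 2004.

C.-A. Cheng, T. Xie, N. Jiang, and A. Agarwal. Adversarially trained actor critic for offline reinforcement learning. ICML, 2022.

D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.

Z.-W. Hong et al. Beyond uniform sampling: Offline reinforcement learning with imbalanced datasets. NeurIPS, 2023.

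A. Huang, N. Jiang, S. Kakade, S. Malladi, A. Krishnamurthy, and D. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.

J. Lee, W. Jeon, B.-J. Lee, J. Pineau, and K.-E. Kim. OptiDICE: Offline policy optimization via stationary distribution correction estimation. ICML, 2021.

O. Levy, A. Cohen, A. Cassel, and Y. Mansour. Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. ICML, 2023.

J. Q. Li. *Estimation of Mixture Models.* PhD thesis, Yale University, 1999.

A. Liu. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603, 2026.

S. Park, K. Frans, S. Levine, and A. Kumar. Is value learning really the main bottleneck in offline RL? arXiv:2406.09329, 2024.

R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. NeurIPS, 2023.

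J. Wang, G. Forbes, L. Villalobos-Arias, and D. Roberts. General flexible $f$-divergence for challenging offline RL datasets with low stochasticity and diverse behavior policies. arXiv:2602.11087, 2026.

T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.

W. Zhan, B. Huang, A. Huang, N. Jiang, and J. Lee. Offline reinforcement learning with realizability and single-policy concentrability. COLT, 2022.

Q. Zhao, K. Ji, H. Zhao, and Q. Gu. Fast rates for offline contextual bandits with forward-KL regularization under single-policy concentrability. arXiv:2605.09214, 2026.

H. Zhu, P. Rashidinejad, and J. Jiao. Importance weighted actor-critic for optimal conservative offline reinforcement learning. arXiv:2301.12714, 2023.

## A PROOFS

### A.1 PROOF OF PROPOSITION 1

We construct instances by choosing the weights first and deriving the reward from them. This is the occupancy analogue of the reparametrization of Rafailov et al. (2023).

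**Lemma 1.** *Let $w\mu\in\mathcal K$ with $f'(w)$ finite. If $r=c+\alpha f'(w)$ for a constant $c$, then $d_{f,\alpha}=w\mu$.*

*Proof.* Let $v\mu\in\mathcal K$. Since $\mathbb E_\mu v=\mathbb E_\mu w=1$, the objective (3) at $w\mu$ exceeds its value at $v\mu$ by $\alpha\mathbb E_\mu[f(v)-f(w)-f'(w)(v-w)]$. This is positive unless $v=w$. $\square$

*Proof of Proposition 1.* Use the MDP of Section 5.1. The behavior policy is uniform and $\mu(s_\pm)=\gamma/2$, so every occupancy satisfies $d\le2\mu$.

(i) Let $\pi^\circ$ take action 1 at $s_1$ and action 2 at $s_2$. Its ratio $w$ is the last row of Table 1, and $r=\alpha w=\alpha+\alpha f'(w)\in[0,1]$. Lemma 1 gives $d_{f,\alpha}=d^{\pi^\circ}$, which supports no other policy. Action 1 is strictly better at $s_1$. At $s_2$, its normalized value exceeds that of action 2 by $\alpha\gamma-2\alpha(1-\gamma)=\alpha(3\gamma-2)>0$. Multiplying by $\rho(s_2)=1/4$ gives the claim.

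(ii) Put $t=e^{(3-H)/2}<1$. Let $w$ be the ratio of the policy that takes action 1 with probability $5/6$ at $s_1$ and $t/2$ at $s_2$. In the order of Table 1,
$$w=\Big(\tfrac53,\ \tfrac13,\ t,\ 2-t,\ \tfrac{5+t}4,\ \tfrac{3-t}4\Big).$$
For KL take $f'=\log$. For both divergences $|f'(w)|\le H/2$, so $r=\frac12+\alpha f'(w)\in[0,1]$ and $d_{f,\alpha}=w\mu$.

Action 1 is strictly better at $s_1$ because $f'$ is increasing. Also $f'(\frac54)-f'(\frac34)\ge\log\frac53>\frac12$ and $f'(2-t)<1$. Hence the normalized advantage of action 1 at $s_2$ exceeds $\alpha[\gamma/2-(1-\gamma)(1-\log t)]=0$. Thus $d^*(s_2,1)=1/(4H)$, and $d^*/d_{f,\alpha}=2/t$ at this pair. Its contribution to $C_2$ is $1/(2Ht)$. $\square$

For the claim about (7) in Section 5.1, let $g$ equal $Q^{\pi^\circ}$ on the support of $m=d^{\pi^\circ}$ and zero elsewhere. For every $\pi$, its Bellman error vanishes on that support. For $\pi\ne\pi^\circ$ we therefore have $\mathcal L(\pi,g^\pi)\le\mathcal L(\pi,g)<0$. Since $\mathcal L(\pi^\circ,\cdot)=0$, the method returns $\pi^\circ$.

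### A.2 PROOFS OF THEOREM 2 AND COROLLARY 3

Let $\Lambda$ be the right side of (4). Call $(U,W)$ *feasible* if it satisfies the constraints there. The next lemma reduces Corollary 3 to Theorem 2.

**Lemma 2.** *We have $\Lambda\ge1$, and $\Lambda<\infty$ if and only if (5) holds. For $\theta=1$, we have $\Lambda=1$ if and only if $f'(t)=a-c/t$ for some $a\in\mathbb R$ and $c>0$.*

*Proof.* Adding a constant to $f'$ changes none of the statements, so assume $f'(1)=0$. The pair $U=W=1$ gives $\Lambda\ge1$.

**Sufficiency of (5).** Put $M=\sup f'$. There are constants $M_1,M_2$ such that, for all $t>0$,
$$f'(t)\ge-M_1/t,\qquad t^{-\theta}\le M_2\,(M+1-f'(t)).$$
A feasible pair has $\mathbb Ef'(U)\ge\mathbb Ef'(W)\ge-M_1$. Hence $\mathbb E U^{-\theta}\le M_2(M+1+M_1)$.

**Necessity of (5).** Fix $t<1<T$. Let $W=1$. Let $U=t$ with probability $f'(T)/(f'(T)+|f'(t)|)$, and $U=T$ otherwise. This pair is feasible, so
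$$\Lambda^\theta\ge\frac{f'(T)}{t^\theta f'(T)+t^\theta|f'(t)|}.$$
If the first condition fails, let $T\to\infty$ and then $t\to0$. If the second fails, take $T=2$ and let $t\to0$ along a suitable sequence. In both cases $\Lambda=\infty$.

If the third condition fails, let $W=t$ with probability $t/2$, and $W=2-t$ otherwise. Then $\mathbb E[1/W]=1$, and $\mathbb Ef'(W)\le tf'(t)/2+f'(2)$ is unbounded below as $t\to0$. Every positive constant $U$ is therefore feasible with some $W$, so $\Lambda=\infty$.

**Equality for $\theta=1$.** Put $\phi(x)=-f'(1/x)$, $X=1/W$ and $Y=1/U$. The function $\phi$ is continuous and strictly increasing, with $\phi(1)=0$, and
$$\Lambda=\sup\{\mathbb EY:\ \mathbb E\phi(Y)\le\mathbb E\phi(X),\ \mathbb EX=1\}.$$
If $\phi$ is affine, then $\Lambda=1$. Conversely, suppose $\Lambda=1$ and let $\mathbb EX=1$. If $\mathbb E\phi(X)>0$, then $Y=1+\delta$ is feasible against $X$ for small $\delta>0$. If $\mathbb E\phi(X)<0$, then $Y=(1+\delta)X$ is feasible against the constant $1$. Both contradict $\Lambda=1$, so $\mathbb E\phi(X)=0$.

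Taking $X$ with two values $x<1<y$ gives $\phi(x)/(x-1)=\phi(y)/(y-1)$. Hence $\phi(x)=c(x-1)$ with $c>0$. $\square$

**Lemma 3.** *If $f'(0+)=-\infty$, then $w=d_{f,\alpha}/\mu$ is positive, and every $d\in\mathcal K$ satisfies*
$$J(d)-J(d_{f,\alpha})\le\alpha\big(\mathbb E_d f'(w)-\mathbb E_{d_{f,\alpha}}f'(w)\big).\tag{8}$$

*Proof.* If $w$ had a zero, then either the objective would be $-\infty$ or its derivative toward $\mu\in\mathcal K$ would be $+\infty$. Both contradict optimality. Inequality (8) says that the derivative toward $d$ is nonpositive. $\square$

*Proof of Theorem 2.*

**Upper bound.** If $f'(0+)$ is finite, then $\Lambda=\infty$ by Lemma 2. Otherwise, let $U$ and $W$ have the laws of $w$ under $d^*$ and $d_{f,\alpha}$ respectively. Then $\mathbb E[1/W]=\sum\mu=1$, and (8) gives $\mathbb Ef'(U)\ge\mathbb Ef'(W)$. Now (2) gives $K_f\le\Lambda$.

**Lower bound: preparing the pair.** Fix a feasible pair. Multiplying $U$ by $1+\delta$ makes the inequality constraint strict, and changes the objective arbitrarily little.

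Each value of $U$ lies in the support of some variable $W'$ that has at most two values and satisfies $\mathbb E[1/W']=1$. Mixing small amounts of these laws into that of $W$ preserves strict feasibility. We may thus assume that the support $\{t_1,\dots,t_n\}$ of $W$ contains that of $U$.

Define the probability vectors
$$P_0(i)=\Pr(W=t_i)/t_i,\qquad P_1(i)=\Pr(W=t_i),\qquad P_2(i)=\Pr(U=t_i).$$
They satisfy
$$\sum_iP_2(i)f'(t_i)>\sum_iP_1(i)f'(t_i)\ge\sum_iP_0(i)f'(t_i).\tag{9}$$
The second inequality holds because the difference equals $\sum_iP_0(i)(t_i-1)(f'(t_i)-f'(1))\ge0$.

**The instance.** The initial state $s_0$ has actions $0,1,2$, and action $a$ leads to state $i$ with probability $P_a(i)$. Each state $i$ is absorbing and has two actions, called *rare* and *common*.

Fix a small $b>0$. At $s_0$, the behavior policy uses probabilities $(1-2b,b,b)$, and a target policy uses $(b,1-2b,b)$. Let $m_i$ and $m_i^\circ$ be their probabilities of reaching $i$. Put
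$$u_i=(1+b)\,m_i^\circ/m_i,\qquad z_i=u_i^{-\theta(q'-1)}.$$
Note that $u_i\to t_i$ as $b\to0$. Let $c_i=P_2(i)/(m_iz_i)$ if $P_2(i)>0$, and $c_i=1$ otherwise. For small $\zeta>0$, the behavior policy takes the rare action at $i$ with probability $\zeta c_i$. The target policy takes it with probability $(1+b)\zeta c_i$.

Let $w\mu$ be the occupancy of the target policy. Set $r=\frac12+\alpha f'(w)$, where $\alpha$ is chosen last and is small enough that $r\in[0,1]$. By Lemma 1, $d_{f,\alpha}=w\mu$.

**The optimal policy.** At state $i$, the rare action has weight $u_i$. The common action has weight below $m_i^\circ/m_i<u_i$. So the rare action is strictly better.

Up to a positive affine transformation, taking $a$ at $s_0$ and rare actions afterwards has return
$$(1-\gamma)f'(w(s_0,a))+\gamma\sum_iP_a(i)f'(u_i).$$
Neither $w(s_0,a)$ nor $u_i$ depends on $\gamma$ or $\zeta$. By (9), action 2 is strictly best when $b$ is small and $\gamma$ is then close enough to one. The optimal policy is therefore unique.

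**The coefficients.** The occupancy $d^*$ puts mass $1-\gamma$ on $(s_0,2)$, where $d^*/\mu=d^*/d_{f,\alpha}=1/b$. It puts mass $\gamma P_2(i)$ on the rare action at $i$. Where this mass is positive,
$$\frac{d^*}{\mu}=\frac{u_i^{-\theta(q'-1)}}{\zeta},\qquad\frac{d^*}{d_{f,\alpha}}=\frac{u_i^{-\theta(p'-1)}}{\zeta},$$
since $\theta(q'-1)+1=\theta(p'-1)$. Put $S=\gamma\sum_iP_2(i)u_i^{-\theta}$. As $\zeta\to0$,
$$\zeta\, C_q(d^*\|\mu)\to S^{q'-1},\qquad\zeta\, C_p(d^*\|d_{f,\alpha})\to S^{p'-1}.$$
The first limit also holds for $q=\infty$. Hence $K_f\ge S^{1/\theta}$. Letting $\gamma\to1$ and then $b\to0$ gives $K_f\ge(\mathbb EU^{-\theta})^{1/\theta}$. $\square$

### A.3 PROOFS OF PROPOSITION 4 AND THEOREM 5

*Proof of Proposition 4.* Put $w=d_\alpha/\mu$. With $f'(t)=-1/t$, inequality (8) reads
$$\mathbb E_d[1/w]\le1-\frac{J(d)-J(d_\alpha)}\alpha.\tag{10}$$
The left side is positive, so $J^*-J(d_\alpha)<\alpha$. Inequality (2) with $\theta=1$ gives (6). $\square$

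*Proof of Theorem 5.* The three cases correspond to $\kappa\le0$, $0<\kappa\le1$ and $\kappa>1$.

**Case (i).** Proposition 4 with $\alpha=\epsilon$, together with monotonicity in $p$, gives $K^*\le1$. An MDP with only one policy gives equality.

**Upper bound in (ii).** Take $0<\lambda<\epsilon$ and $\alpha=\epsilon-\lambda$. The occupancy $d=(1-\lambda)d_\alpha+\lambda\mu$ is $\epsilon$-optimal. The weighted AM–GM inequality gives
$$d/\mu=(1-\lambda)w+\lambda\ \ge\ c_\kappa^{-1}\lambda^\kappa(1-\lambda)^{1-\kappa}\,w^{1-\kappa}.$$
Here $1/\theta=1-\kappa$, so (10) gives $\|w^{\kappa-1}\|_{L^\theta(d^*)}\le1$ for every $d^*$. By (2), the inflation is at most $c_\kappa\lambda^{-\kappa}(1-\lambda)^{\kappa-1}$. Let $\lambda\uparrow\epsilon$.

**Lower bounds.** Fix $0<y<\gamma$ and $b\in(0,1)$. The initial state has reward zero and two actions. The *careful* action leads to a state $x$ with probability $y/\gamma$, and to $s_+$ otherwise. The other action always leads to $x$. The state $s_+$ is absorbing, with one action of reward one. The state $x$ is absorbing, with $A$ actions of reward zero.

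The behavior policy is careful with probability $b$ and uniform at $x$. Thus $\mu(x)\ge\gamma(1-b)$.

Let $d^j$ be the occupancy of acting carefully and using action $j$ at $x$. Every occupancy has $J(d)=\gamma-d(x)$ and $d(x)\ge y$, so each $d^j$ is optimal. The ratios outside $x$ do not depend on $A$. Hence, as $A\to\infty$,
$$C_q(d^j\|\mu)=(1+o(1))\,Ay^{q'}/\mu(x).\tag{11}$$
For any distribution $d$, the single pair $(x,j)$ gives
$$C_p(d^j\|d)\ge y^{p'}/d(x,j).\tag{12}$$

If $d$ is $\epsilon$-optimal, then $d(x)\le y+\epsilon$, so some $j$ has $d(x,j)\le(y+\epsilon)/A$. Divide (12) by (11), and let $A\to\infty$, $b\to0$ and $\gamma\to1$. This gives
$$K^*(p,q,\epsilon)\ge\frac{y^{1-\kappa}}{y+\epsilon}\qquad\text{for every }y\in(0,1).$$
For $\epsilon<\kappa<1$, the choice $y=\epsilon(1-\kappa)/\kappa$ gives $c_\kappa\epsilon^{-\kappa}$. Letting $y\to0$ gives $1/\epsilon$ when $\kappa=1$, and $\infty$ when $\kappa>1$. $\square$

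### A.4 PROOF OF PROPOSITION 6

Use the preceding instance with $y=\epsilon$, $\gamma=0.9$ and $b=0.1$, so that $\mu(x)\ge0.81$. For any output, at least three quarters of the indices $j$ satisfy
$$\widehat d(x,j)\le4\widehat d(x)/A.\tag{13}$$
Hence some fixed $j$ satisfies (13) with probability at least $3/4$.

Now give $(x,j)$ a Bernoulli reward with mean $\iota=1/(12N)$. The law of the sample changes by at most $1/12$ in total variation, so (13) still has probability at least $2/3$. In the new instance $J(d)=\gamma-d(x)+\iota d(x,j)$, and $d^j$ is the unique optimum.

An $\epsilon$-optimal occupancy now has $d(x)\le y+\epsilon/(1-\iota)$. A distribution within $\epsilon$ of it in $\ell_1$ puts at most $\epsilon/2$ more mass on $x$, and so has $\widehat d(x)\le3\epsilon$. In that case (11)–(13) bound the inflation below by $(1-o(1))\,0.81\,\epsilon^{-\kappa}/12$. This exceeds $\epsilon^{-\kappa}/15$ for large $A$. $\square$

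### A.5 PROOF OF THEOREM 7

**Lemma 4** (Maximum likelihood; Agarwal et al., 2020, Theorem 21). *If $\mathcal P$ is finite and contains $P$, then with probability at least $1-\delta$, we have $\mathbb E_\mu\|\widehat P(\cdot|s,a)-P(\cdot|s,a)\|_1^2\le c\log(|\mathcal P|/\delta)/N$ for a universal constant $c$.*

*Proof of Theorem 7.*

**The population problem.** The constraints defining $d_B$ are affine, and the feasible point $w=1$ lies in the open domain of the objective. Strong duality (Boyd & Vandenberghe, 2004, §5.2.3) gives
$$\min_\nu L(\nu)=L^*:=J(d_B)+\alpha\mathbb E_\mu\log w_B.$$
By Assumption 3, $d^*$ is feasible. The derivative toward $d^*$ gives (10) for $d=d^*$, with $w_B,d_B$ in place of $w,d_\alpha$. So $d_B$ is $\alpha$-optimal.

**Statistical error.** Let $\widetilde L$ be $L$ with $\widehat e_\nu$ in place of $e_\nu$. Put
$$\xi=B\max_{\nu\in\mathcal V}\mathbb E_\mu|\widehat e_\nu-e_\nu|,\qquad\xi'=\max_{\nu\in\mathcal V}|\widehat L(\nu)-\widetilde L(\nu)|.$$
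We have $\xi\le BB_\nu\mathbb E_\mu\|\widehat P-P\|_1$. Since $|\widehat e_\nu|\le3B_\nu$, the values $h(\widehat e_\nu)$ lie in an interval of length at most $6BB_\nu$.

Apply Lemma 4. Then, conditionally on $\widehat P$, apply Hoeffding's inequality to both empirical averages and take a union bound over $\mathcal V$. For a suitable $c_0$, this gives $2\xi+2\xi'\le\alpha\mathcal E$ with probability at least $1-\delta$. We work on this event. Realizability and the Lipschitz property of $h$ give
$$\widetilde L(\widehat\nu)\le L^*+\xi+2\xi'.\tag{14}$$

**Inverse weights.** The quantity $e+\alpha/\omega(e)$ is nonnegative, and it is positive only when $\omega(e)=B$. So $(\omega(e)-v)(e+\alpha/\omega(e))\ge0$ for $0\le v\le B$. Equivalently,
$$h(e)-ve\ge\alpha\big(\log\omega(e)+v/\omega(e)-1\big).\tag{15}$$
Let $d=v\mu\in\mathcal K$ with $v\le B$. By (1) and (14),
$$\mathbb E_\mu[h(\widehat e_{\widehat\nu})-v\widehat e_{\widehat\nu}]\le\widetilde L(\widehat\nu)-J(d)+\xi\le L^*-J(d)+\alpha\mathcal E.$$
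With $X=w_B/\widehat w$, inequality (15) now gives
$$\mathbb E_d[1/\widehat w]\le1+\frac{J(d_B)-J(d)}\alpha+\mathbb E_\mu\log X+\mathcal E.\tag{16}$$
Taking $d=d_B$ yields
$$\mathbb E_\mu[X-1-\log X]\le\mathcal E.\tag{17}$$
By Jensen's inequality, $u=\mathbb E_\mu\log X$ satisfies $\exp(u)-1-u\le\mathcal E$. Hence $u\le\sqrt{2\mathcal E}\le\frac14$. Taking $d=d^*$ in (16) gives $\mathbb E_{d^*}[1/\widehat w]\le1+\frac14+\frac1{32}<\frac32$.

**Normalization.** For $X>0$ we have $X-1-\log X\ge(X-1)^2/(2\max\{X,1\})$. By Cauchy–Schwarz and (17),
$$|Z-1|\le\mathbb E_\mu|\widehat w-w_B|\le\sqrt{2\mathcal E\;\mathbb E_\mu[\widehat w\max\{w_B,\widehat w\}]}\le\sqrt{2B\mathcal EZ}\le\sqrt Z/4 .$$
This forces $Z\in[\frac34,\frac43]$. By (2), $C_2(d^*\|\widehat d)\le CZ\,\mathbb E_{d^*}[1/\widehat w]\le2C$. Finally,
$$\|\widehat d-d_B\|_1\le|Z-1|+\mathbb E_\mu|\widehat w-w_B|\le4\sqrt{B\mathcal E}.\qquad\square$$

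### A.6 PROOFS OF THEOREM 8 AND COROLLARY 9

For any occupancy $d$, policy $\pi$ and function $g$, the flow equations give
$$\mathbb E_d[g-\mathcal T^\pi g]=(1-\gamma)\mathbb E_\rho[g(s,\pi)]-J(d)-\mathbb E_d[g(s,\pi)-g(s,a)].\tag{18}$$
The last term vanishes when $d=d^\pi$.

*Proof of Theorem 8.* Subtracting the cases $d=d^\pi$ and $d=m$ of (18) gives the decomposition used by Cheng et al. (2022):
$$\mathcal L(\pi,g)=J(\pi)-J(m)+(\mathbb E_{d^\pi}-\mathbb E_m)[g-\mathcal T^\pi g].\tag{19}$$
Comparing $g^\pi$ with $Q^\pi$ in (7) gives
$$\mathcal L(\pi,g^\pi)+\beta\|g^\pi-\mathcal T^\pi g^\pi\|_{2,m}^2\le J(\pi)-J(m).\tag{20}$$

Put $\Delta=J^*-J(m)$, $\chi=C_2(d^*\|m)-1$ and $\sigma=\|g^{\pi^*}-\mathcal T^{\pi^*}g^{\pi^*}\|_{2,m}$. Cauchy–Schwarz in (19) gives $\mathcal L(\pi^*,g^{\pi^*})\ge\Delta-\sigma\sqrt\chi$. Together with (20), this implies $\sigma\le\sqrt\chi/\beta$. Hence $\mathcal L(\pi^*,g^{\pi^*})\ge\Delta-\chi/\beta$.

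The policy with occupancy $m$ has $\mathcal L=0$. By (20) and the choice of $\widehat\pi$,
$$J(\widehat\pi)-J(m)\ge\max\{0,\ \Delta-\chi/\beta\}.$$
So $\ell=J^*-J(\widehat\pi)$ satisfies $\ell\le\Delta$ and $\beta\ell\le\chi$. Proposition 4 with $q=\infty$ gives $\chi\le C-1-C\Delta/\alpha$. Therefore $\beta\ell\le C-1-C\ell/\alpha$, which is the claim. $\square$

**Lemma 5** (Xie et al., 2021, Appendix A). *Suppose that $Q^\pi\in\mathcal F$ and $\mathcal T^\pi\mathcal F\subseteq\mathcal F$ for all $\pi\in\Pi$. From $n$ i.i.d. transitions with $(s,a)\sim m$, one can construct sets $\mathcal F_\pi\subseteq\mathcal F$ with the following property. With probability at least $1-\delta$, for every $\pi\in\Pi$ we have $Q^\pi\in\mathcal F_\pi$, and every $g\in\mathcal F_\pi$ satisfies*
$$\|g-\mathcal T^\pi g\|_{2,m}\le\varepsilon_n:=\frac{c}{1-\gamma}\sqrt{\frac{\log(2|\mathcal F||\Pi|/\delta)}{n}},$$
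*where $c$ is a universal constant.*

*Proof of Corollary 9.* Condition on the event of Theorem 7 and apply Lemma 5 with $m=\widehat d$. The algorithm maximizes $\underline J(\pi)=(1-\gamma)\min_{g\in\mathcal F_\pi}\mathbb E_\rho[g(s,\pi)]$. Since $Q^{\widehat\pi}\in\mathcal F_{\widehat\pi}$, we have $J(\widehat\pi)\ge\underline J(\widehat\pi)\ge\underline J(\pi^*)$. By (18) and Cauchy–Schwarz,
$$\underline J(\pi^*)\ge J^*-\sqrt{C_2(d^*\|\widehat d)}\ \varepsilon_n\ge J^*-\sqrt{2C}\,\varepsilon_n.\qquad\square$$
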